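# SHARP BOUNDS FOR TESTING EXPONENTIALITY IN THE MIXTURE FORWARD–INCUBATION-TIME MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang et al. (2022) found the limiting null distribution of the likelihood ratio test (LRT) of exponentiality in the mixture forward–incubation-time model. This limit depends on the family chosen for the incubation period. We study how large it can be over all regular families with $k$ shape parameters and a compact parameter space. For $k=1$, we find all possible limits and their exact envelope. The smallest 5% critical value that is asymptotically valid for every family is about 5.53. For general $k$, we give an explicit tail bound and construct families showing that its leading constant cannot be reduced. We also determine the worst-case probability of exceeding $x$ up to absolute constants, uniformly in $k$ and $x\ge k$. As $k\to\infty$, the standardized worst case converges to the maximum of Slepian's process. Finally, we prove a lower bound for all tests. For fixed $k$ and increasingly strong local alternatives, no test with a prescribed power can reduce the worst-case level of a suitably calibrated LRT by more than a factor $e^{1/2}$. This factor is exact for $k=1$.

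## 1. Introduction

Quarantine policies depend on the distribution of the incubation period, but dates of infection are rarely known. Qin et al. (2020) therefore studied travellers who left Wuhan without symptoms of COVID-19, and recorded the time from departure to onset. This duration is a full incubation period for a person infected at departure, and a forward recurrence time for a person infected earlier. If the incubation density is $f(t;\lambda,\alpha)$, the duration has density

$$
h(t;\lambda,\alpha,p)=pf(t;\lambda,\alpha)+(1-p)g(t;\lambda,\alpha),\qquad
g(t;\lambda,\alpha)=\frac{\int_t^\infty f(y;\lambda,\alpha)\,dy}{\int_0^\infty yf(y;\lambda,\alpha)\,dy},
\tag{1.1}
$$

with $p\in[0,1]$ unknown. Deng et al. (2021) developed likelihood inference for identifiable parameters.

Suppose that $f(t;\lambda,\alpha_0)=\lambda e^{-\lambda t}$. Then $f=g$ at $\alpha_0$, so $p$ drops out of the null model in the problem

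$$
H_0:\alpha=\alpha_0\quad\text{versus}\quad H_1:\alpha\ne\alpha_0. \tag{1.2}
$$

For scalar $\alpha$, Wang et al. (2022) showed that the LRT statistic converges to the largest squared projection of a bivariate standard normal vector on the directions in an arc $[\Delta_1,\Delta_2]$. They computed this arc for the Weibull and Gamma families. For a general family, their conditions state only that the arc is shorter than $\pi$, which places the limit between $\chi^2_1$ and $\chi^2_2$.

Testing with a nuisance parameter that is absent under the null goes back to Davies (1977, 1987). General limit theorems are given by Liu and Shao (2003) and Ekvall et al. (2026), and Andrews and Ploberger (1995) proved asymptotic admissibility of the LRT. The usual tail bound is Davies's upcrossing inequality. It contains a constant that must be computed or simulated for each model (Gross and Vitells, 2010; Algeri and van Dyk, 2021). These results do not say which limits can arise from (1.1), or how large that constant can be.

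We address these questions for a shape parameter $\alpha\in\mathbb R^k$, under the regularity conditions of Section S1. For $k=1$, the possible arc lengths are exactly the numbers in $[0,\pi/2)$. For general $k$, the space of efficient scores turns through a total angle smaller than $k\pi/2$ as $p$ varies. We construct families, built from sums of exponentials, that approach this bound by making $k$ quarter turns one after another. These two facts lead to the worst-case null distribution in the far tail and for large $k$. The same families give a lower bound for every test under strong local alternatives.

Section 2 expresses the limit of the LRT through a shift operator. Section 3 states the bounds and the construction, Section 4 gives critical values, and Section 5 contains a discussion. The conditions and proofs are in the supplementary material that follows.

## 2. Likelihood Ratio Test and Its Limit

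Let $t_1,\dots,t_n$ be independent observations from (1.1), with log-likelihood $\ell_n$. The LRT statistic is

$$
R_n=2\Big\{\sup_{\lambda,\alpha,p}\ell_n(\lambda,\alpha,p)-\sup_\lambda\ell_n(\lambda,\alpha_0,1)\Big\}.
$$

We call a family *regular* if it satisfies Conditions R1–R4 in Section S1, which are stated on a compact parameter space. Some restriction of this kind is needed. In the unrestricted Weibull family, take $p=1/2$, $\lambda=1/\max_i t_i$ and $\alpha\to\infty$. Then $g(t_i)\ge\lambda/e$ for all $i$ and $f(\max_i t_i)=\lambda\alpha/e$, so $R_n=\infty$.

Choose the time unit so that the null value of $\lambda$ is $\lambda_0=1$. The Laguerre polynomials $L_0=1,\ L_1=1-t,\ L_2,\dots$ are an orthonormal basis of $L^2(e^{-t}dt)$. Let $\Pi$ be the projection onto the closed span $\mathcal H$ of $L_2,L_3,\dots$. Define the backward shift $B$ on $\mathcal H$ by

$$
BL_2=0,\qquad BL_m=L_{m-1}\quad(m\ge3).
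$$

Let $s_j$ be the null score of $f$ for the $j$th coordinate of $\alpha$. With $q=1-p$, put

$$
a_j=\Pi s_j,\qquad V=\operatorname{span}(a_1,\dots,a_k),\qquad V_q=(I-qB)V.
$$

Let $P_q$ be the orthogonal projection onto $V_q$. Let $W$ be a standard normal vector in $V+BV$, a space of dimension at most $2k$. We also consider the local alternatives

$$
\lambda=\lambda_0+\gamma n^{-1/2},\qquad \alpha=\alpha_0+\delta n^{-1/2},\qquad p=p_0,
\tag{2.1}
$$

and write $\mu=\{I-(1-p_0)B\}\sum_j\delta_ja_j$.

**Theorem 1.** *For a regular family, $V_q$ has dimension $k$ for all $q\in[0,1]$. Under $H_0$,*

$$
R_n\to R=\max_{0\le q\le1}\|P_qW\|^2
$$

*in distribution. Under (2.1), the same holds with $W+\mu$ in place of $W$.*

The convergence is a routine extension of Theorems 2 and 4 of Wang et al. (2022). What matters for us is that one contraction $B$ governs every family. The underlying operator identity is classical; see Brown, Halmos and Shields (1965) and, for hazard rates, Efron and Johnstone (1990).

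For $k=1$, let $\Lambda$ be the angle between $a_1$ and $(I-B)a_1$. This is the arc length $\Delta_2-\Delta_1$ of Wang et al. (2022).

**Example 1** (Weibull and Gamma distributions). For the Weibull family, $a_1=-\sum_{m\ge2}L_m/(m-1)$ and $\Lambda\approx0.365$. For the Gamma family, $a_1=-\sum_{m\ge2}L_m/m$ and $\Lambda\approx0.442$. The generalized Gamma family has $k=2$, and its space $V$ is spanned by these two vectors.

## 3. Worst Case over Incubation Families

Define

$$
\Psi_k(x)=\sup\ \lim_{n\to\infty}\Pr(R_n>x),\qquad x>0,
$$

where the probability is taken under $H_0$ and the supremum is over regular families with $k$ shape parameters. A critical value $x$ is asymptotically valid for all these families exactly when $\Psi_k(x)$ does not exceed the nominal level.

Write $Q_m$ for the survival function and $\kappa_m$ for the density of $\chi^2_m$. Counting dimensions in Theorem 1 gives only $Q_k\le\Psi_k\le Q_{2k}$.

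### 3.1 One Shape Parameter

**Theorem 2.** *Let $k=1$.*

*(a) Every regular family has $0\le\Lambda<\pi/2$, and $R$ is distributed as $\max_{0\le\theta\le\Lambda}(W_1\cos\theta+W_2\sin\theta)^2$ for independent standard normal $W_1,W_2$.*

*(b) Every $\Lambda\in[0,\pi/2)$ is attained by a regular family whose density is log-concave for $\alpha<\alpha_0$ and completely monotone for $\alpha>\alpha_0$.*

*(c) For every $x>0$,*

$$
\Psi_1(x)=\tfrac12e^{-x/2}+Q_1(x)-\tfrac12Q_1(x)^2 .
$$

The Weibull and Gamma densities are also log-concave on one side of $\alpha_0$ and completely monotone on the other. By (b), imposing this shape does not improve the bound.

### 3.2 Several Shape Parameters

Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Theorem 3.** *(a) For all $k\ge1$ and $x>0$,*

$$
\Psi_k(x)\le Q_k(x)+k\,\kappa_{k+1}(x). \tag{3.1}
$$

*For each fixed $k$, the ratio of the two sides tends to one as $x\to\infty$.*

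*(b) There are absolute constants $c,C>0$ such that, for all $k\ge1$ and $x\ge k$,*

$$
c\le\frac{\Psi_k(x)}{Q_k(x)\{1+\sqrt{kx}\,(1-k/x)^2\}}\le C .
$$

*(c) For every real $y$,*

$$
\lim_{k\to\infty}\Psi_k\big(k+y\sqrt{2k}\big)=1-\Phi(y)^2+\phi(y)\{y\Phi(y)+\phi(y)\}. \tag{3.2}
$$

By Slepian (1961), the right side of (3.2) equals $\Pr\{\max_{[0,1]}\mathbb S>y\}$, where $\mathbb S$ is the centred Gaussian process on $[0,1]$ with covariance $1-|v-v'|$.

The lower bounds in Theorem 3 come from one sequence of families.

**Example 2** (Successive quarter turns). Let $b_r(t)=\sqrt{2r}\,e^{-rt}$. For an integer $N\ge2$, put

$$
f_N(t;\lambda,\alpha)\propto e^{-\lambda t}\Big\{1+\sum_{j=1}^k\alpha_j\,\omega_j(\lambda t)\Big\},\qquad
\omega_j=b_{N^{k+1+j}}+N^{-1}b_{N^j}. \tag{3.3}
$$

Here $\alpha_0=0$, $\lambda\in[1/2,2]$ and $|\alpha_j|\le1/\{2k\omega_j(0)\}$. When $N$ is large, the $j$th score is dominated by its first term for $p\gg N^{-j-1}$ and by its second term for $p\ll N^{-j-1}$. The two terms are almost orthogonal. Each score therefore makes nearly a quarter turn, on its own scale of $p$.

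### 3.3 A Lower Bound for All Tests

We next ask whether another test could avoid this inflation of the level. Fix a target power $\beta\in(0,1)$ and a signal strength $d>0$. For a regular family, consider all sequences of tests whose power has lower limit at least $\beta$ under every alternative (2.1) with $\|\mu\|=d$. The tests may depend on the family, $\lambda_0$, $d$ and $\beta$. Take the infimum of the upper limits of their type I errors, and let $\mathcal A_k(d)$ be the supremum of this infimum over regular families.

Define $x_d$ by $\Pr\{\chi^2_k(d^2)>x_d\}=\beta$, where $d^2$ is the noncentrality. If $p_0$ were known, level $Q_k(x_d)$ would suffice.

**Theorem 4.** *The LRT with critical value $x_d$ has the required power, so $\mathcal A_k(d)\le\Psi_k(x_d)$. For fixed $k$ and $\beta$,*

$$
\liminf_{d\to\infty}\frac{\mathcal A_k(d)}{\Psi_k(x_d)}\ge e^{-1/2}.
$$

*For $k=1$, the ratio converges to $e^{-1/2}$.*

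Since $x_d\sim d^2$, Theorem 3(b) shows that not knowing $p$ multiplies the attainable level by a factor of order $d\sqrt k$ in the worst case, for fixed $k$ and large $d$. Replacing the LRT recovers at most $e^{1/2}\approx1.65$ of this factor in the limit.

## 4. Critical Values

Table 1 is obtained by solving the formulas in Theorems 2(c) and 3(a).

**Table 1.** Asymptotic critical values, rounded to two decimals.

| | 10% | 5% | 1% |
|---|---|---|---|
| $k=1$, $p$ known ($\chi^2_1$) | 2.71 | 3.84 | 6.63 |
| $k=1$, smallest value valid for all regular families | 4.22 | 5.53 | 8.63 |
| $k=1$, dimension bound ($\chi^2_2$) | 4.61 | 5.99 | 9.21 |
| $k=2$, bound (3.1) | 6.86 | 8.39 | 11.85 |
| $k=2$, dimension bound ($\chi^2_4$) | 7.78 | 9.49 | 13.28 |

For $k=1$, using the 5% point of $\chi^2_1$ gives a worst-case limiting type I error of 12.2%. For large $k$, (3.2) shows that the smallest valid 5% point is $k+y\sqrt{2k}+o(\sqrt k)$ with $y\approx2.55$. The corresponding constant for known $p$ is 1.64, while the dimension bound gives a critical value of about $2k$.

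## 5. Discussion

The forward-time operation acts on scores as the identity minus a shift. This limits how far the score space can move with $p$, whatever the regular incubation family, and Example 2 shows that the limit can be approached.

The supremum defining $\Psi_k$ is taken after $n\to\infty$. We do not claim a finite-sample bound that is uniform over families. Two questions remain open for $k\ge2$: the exact value of $\Psi_k(x)$ at fixed $k$ and $x$, and whether the constant $e^{-1/2}$ in Theorem 4 is attained.

# Supplementary Material

We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## S1. Regularity Conditions

The parameter $\xi=(\lambda,\alpha)$ ranges over a compact product set with $\xi_0=(\lambda_0,\alpha_0)$ in its interior, and $f(t;\lambda,\alpha_0)=\lambda e^{-\lambda t}$. Expectations refer to the null model.

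- **R1.** Each $f(\cdot;\xi)$ is a positive density on $(0,\infty)$ with finite mean. It equals $f(\cdot;\xi_0)$ almost everywhere only if $\xi=\xi_0$.
- **R2.** Both $f$ and $g$ are continuous in $\xi$, and $\mathbb E\sup_\xi\log(1+f+g)<\infty$.
- **R3.** Near $\xi_0$, $\log f$ and $\log g$ are twice continuously differentiable in $\xi$. Their second derivatives and squared first derivatives are dominated by a function with finite expectation. At $\xi_0$, the integrals $\int_t^\infty f$, $t\ge0$, and $\int_0^\infty g$ may be differentiated twice under the integral sign.
- **R4.** The Fisher information of $f$ at $\xi_0$ is nonsingular.

The families in Example 1, restricted to compact sets, satisfy these conditions. Their logarithmic derivatives are bounded by polynomials in $t$ and $|\log t|$.

## S2. Proof of Theorem 1

Suppose that $h(t;\xi,p)=e^{-t}$ almost everywhere. The survival function $\bar F$ and the mean $\nu$ of $f$ then satisfy $-p\bar F'+q\bar F/\nu=e^{-t}$. Thus $\bar F$ is a multiple of $e^{-t}$ plus, if $p>0$, a multiple of $e^{qt/(p\nu)}$. Since $\bar F(\infty)=0$ and $\bar F(0)=1$, we get $\bar F=e^{-t}$, and $\xi=\xi_0$ by R1. By R2 and Wald's consistency theorem (van der Vaart, 1998, Theorem 5.14), the maximum likelihood estimators of $\xi$ in the full and null models are consistent under $H_0$.

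With $w=pf/h\in[0,1]$,

$$
\nabla^2\log h=w\nabla^2\log f+(1-w)\nabla^2\log g+w(1-w)(\nabla\log f-\nabla\log g)^{\otimes2}.
$$

This is continuous in $(\xi,p)$ and dominated, by R3. Taylor's formula and the uniform law of large numbers give

$$
\ell_n(\xi,p)-\ell_n(\xi_0,1)=(\xi-\xi_0)^\top\sum_{i}\mathbf c_p(t_i)-\frac n2(\xi-\xi_0)^\top\{J_p+o_P(1)\}(\xi-\xi_0),
\tag{S.1}
$$

uniformly in $p$ and on shrinking neighbourhoods of $\xi_0$. Here $\mathbf c_p=p\nabla\log f+q\nabla\log g$, evaluated at $\xi_0$, has mean zero and covariance $J_p$.

The $\lambda$-score of both $f$ and $g$ is $L_1$. Up to an additive constant, the $\alpha_j$-score of $g$ is $Ks_j$, where

$$
Ks(t)=e^t\int_t^\infty s(y)e^{-y}\,dy .
$$

Young's inequality, applied to $s(t)e^{-t/2}$, shows that $K$ is bounded on $L^2(e^{-t}dt)$. We have $KL_0=L_0$, and the identity $L_m'-L_{m-1}'=-L_{m-1}$ gives $KL_m=L_m-L_{m-1}$ for $m\ge1$. Hence $\Pi K=(I-B)\Pi$. The residual of the $\alpha_j$-component of $\mathbf c_p$ after regression on $L_1$ is therefore $(I-qB)a_j$.

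A square-summable sequence with $z_m=qz_{m+1}$ and $0\le q\le1$ vanishes, so $I-qB$ is injective. By R4, $\dim V_q=k$. Thus $J_p$ is positive definite, uniformly in $p$ by continuity.

Maximizing (S.1) in the two models gives $R_n=\max_q\|P_qW_n\|^2+o_P(1)$. The coordinates of $W_n$ are the sums $n^{-1/2}\sum_i e(t_i)$, with $e$ running through an orthonormal basis of $V+BV$. The central limit theorem gives $W_n\to W$. By (S.1), the alternatives (2.1) are contiguous, and their score is $\mu$ plus a multiple of $L_1$. Le Cam's third lemma gives $W_n\to W+\mu$ under them. ∎

## S3. Five Technical Lemmas

The first lemma bounds the speed of the column space of a matrix pencil. Its proof removes one zero at a time, using the elementary factors of Potapov (1955).

**Lemma 1.** *Let $A(z)=X+zY$ be a complex matrix with $k$ columns. Suppose that the polynomial $D(z)=\det\{A(\bar z)^*A(z)\}$ is not identically zero. Let $P(q)$ be the orthogonal projection onto the column space of $A(q)$. At every real $q$ with $D(q)\ne0$,*

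$$
\|P'(q)\|_1\le\sum_{z:\,D(z)=0,\ \operatorname{Im}z>0}\frac{2\operatorname{Im}z}{|q-z|^2},
$$

*where zeros are counted with multiplicity.*

*Proof.* We use induction on $k$, the case $k=0$ being empty. Say that $A$ *splits* if $A(q)w=r(q)y$ for fixed nonzero vectors $w,y$ and a scalar polynomial $r$. In that case, take $w$ as the first vector of a basis of $\mathbb C^k$, and project the other $k-1$ columns onto $y^\perp$. This gives a pencil with projection $P_2$ and determinant $D_2$ such that, on the real line,

$$
P'=P_2',\qquad D=\text{const}\cdot|r|^2D_2 .
$$

The claim for $A$ then follows from the induction hypothesis.

If $Y$ has a nonzero kernel, $A$ splits with $r=1$. Otherwise $D$ is a real polynomial of degree $2k$, and it has a zero $z$ with $\operatorname{Im}z\ge0$. Choose $w\ne0$ with $A(\bar z)^*A(z)w=0$, and put $v=A(z)w$. If $v=0$, then $A$ splits with $r(q)=q-z$. This always happens when $z$ is real.

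Suppose now that $v\ne0$, and let $\Omega$ be the orthogonal projection onto $v$. Since $\Omega A(\bar z)=0$, we have $\Omega A(q)=(q-\bar z)\Omega Y$. The matrix

$$
U(q)=I-\Omega+\frac{q-z}{q-\bar z}\,\Omega
$$

is unitary for real $q$. Thus

$$
A_1(q)=U(q)A(q)=(I-\Omega)A(q)+(q-z)\Omega Y
$$

is a linear pencil with the same $D$. Moreover, $A_1(z)w=0$, so $A_1$ splits with $r(q)=q-z$. By induction, its projection $P_1$ satisfies the stated bound with one copy of $z$ removed from the sum.

Differentiating $P=U^*P_1U$ gives

$$
P'=U^*P_1'U+(PU^*U'-U^*U'P).
$$

Here $U^*U'$ is $\Omega$ times a scalar of modulus $2\operatorname{Im}z/|q-z|^2$. Finally,

$$
\|P\Omega-\Omega P\|_1=2\|Pv\|\,\|(I-P)v\|/\|v\|^2\le1 .
$$

The triangle inequality completes the induction. ∎

**Lemma 2.** *For every regular family, $\int_0^1\|P_q'\|_1\,dq<k\pi$.*

*Proof.* Apply Lemma 1 to the pencil with columns $(I-zB)a_j$. Let $z$ be a nonreal zero of $D$. Then some nonzero $a$ in the complexification of $V$ satisfies

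$$
0=(a-\bar zBa)^*(a-zBa)=\|a\|^2-2z\operatorname{Re}\langle a,Ba\rangle+z^2\|Ba\|^2 .
$$

This polynomial in $z$ has real coefficients, so its roots are $z$ and $\bar z$. Hence $|z|^2=\|a\|^2/\|Ba\|^2\ge1$, and $z$ lies outside the closed disc with diameter $[0,1]$.

For $\operatorname{Im}z>0$, the integral $\int_0^1\operatorname{Im}z\,|q-z|^{-2}dq$ is the angle that $[0,1]$ subtends at $z$. It is therefore smaller than $\pi/2$. There are at most $k$ such zeros. ∎

The next lemma is the upcrossing bound of Davies (1987), with its integrand bounded by a trace norm.

**Lemma 3.** *For a regular family, an interval $[q_0,q_1]\subset[0,1]$ and $x>0$,*

$$
\Pr\Big(\max_{q_0\le q\le q_1}\|P_qW\|^2>x\Big)\le Q_k(x)+\frac{\kappa_{k+1}(x)}{\pi}\int_{q_0}^{q_1}\|P_q'\|_1\,dq .
$$

*Proof.* Put $Z(q)=\|P_qW\|^2$ and $M=(I-P_q)P_q'P_q$. Then $P_q'=M+M^\top$ and $\|P'_q\|_1=2\|M\|_1$. Given $P_qW$, the derivative $Z'(q)$ is centred normal with variance $4\|MP_qW\|^2$.

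Let $u$ be uniform on the unit sphere of $V_q$, and let $u_1$ be one of its coordinates. The singular value decomposition gives $\mathbb E\|Mu\|\le\|M\|_1\mathbb E|u_1|$, where $\mathbb E|u_1|=\Gamma(k/2)/\{\sqrt\pi\,\Gamma((k+1)/2)\}$. Hence

$$
\kappa_k(x)\,\mathbb E\{Z'(q)^+\mid Z(q)=x\}=\kappa_k(x)\sqrt{2x/\pi}\;\mathbb E\|Mu\|\le\kappa_{k+1}(x)\|P_q'\|_1/\pi .
$$

By the area formula, the integral of the left side over $q$ is the expected number of upcrossings of $x$, for almost every $x$. If the maximum exceeds $x$, then either $Z(q_0)\ge x$ or there is an upcrossing. This proves the inequality for almost every $x$, and both sides are right-continuous. ∎

**Lemma 4.** *Let $m\ge1$ be an integer, $x\ge m+\sqrt m$ and $\tau=(x-m)/(2x)$. Then $Q_m(x)\asymp\kappa_m(x)/\tau$. Moreover, let $W$ be standard normal in dimension at most $2m$, and let $H$ be continuous and homogeneous of degree two, with $0\le H(w)\le\|w\|^2$. Then*

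$$
\Pr\{H(W)>x\}\le C\,Q_m(x)\,(1-2\tau)^{m/2}\,\mathbb Ee^{\tau H(W)} .
$$

*Proof.* Condition on $W/\|W\|$, and tilt the conditional law by $e^{\tau H}$. Then $H$ is either zero or Gamma distributed with shape $a\le m$. Whatever the scale, its density at $z$ is at most $a^ae^{-a}/\{z\Gamma(a)\}\le C\sqrt m/z$. Undoing the tilt and averaging over the direction gives

$$
\Pr(H>x)\le C\frac{\sqrt m}{\tau x}e^{-\tau x}\,\mathbb Ee^{\tau H}\asymp\frac{\kappa_m(x)}{\tau}(1-2\tau)^{m/2}\,\mathbb Ee^{\tau H},
$$

where the last step is Stirling's formula. Taking $H\sim\chi^2_m$ shows that $Q_m(x)\le C\kappa_m(x)/\tau$.

For $0\le s\le1/\tau$, we have $s/x\le2/\sqrt m$, and so

$$
\frac{\kappa_m(x+s)}{\kappa_m(x)}\ge\frac{\exp\{-\tau s-ms^2/(4x^2)\}}{1+s/x}\ge\frac{e^{-2}}3 .
$$

Integration over $s$ gives $Q_m(x)\ge c\kappa_m(x)/\tau$. Both claims follow. ∎

The last lemma describes the limit of Example 2. For $1\le j\le k$, let $\mathcal M_j$ be the set of unit vectors $u\in\mathbb R^{2k}$ that are supported on $\{j,\dots,j+k\}$ and satisfy $u_ju_{j+k}>0$. Put $\mathcal M=\bigcup_j\mathcal M_j$.

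**Lemma 5.** *The families (3.3) are regular. Their spaces $V+BV$ can be identified isometrically with $\mathbb R^{2k}$ so that every $u\in\mathcal M$ is a limit, as $N\to\infty$, of unit vectors $u_N\in\bigcup_qV_q$. Consequently, for $W$ standard normal in $\mathbb R^{2k}$,*

$$
\Psi_k(x)\ge\Pr(R^*>x),\qquad R^*=\sup_{u\in\mathcal M}(u^\top W)^2. \tag{S.2}
$$

*Proof.* The factor in braces in (3.3) lies in $[1/2,3/2]$. Since $Kb_r=b_r/(1+r)$, the density $g$ has the same form, with $K\omega_j$ in place of $\omega_j$. For fixed $N$, all logarithmic derivatives are therefore bounded by polynomials in $t$, and R2 and R3 hold. The tail of $f_N$ determines $\lambda$, and $1,t,\omega_1,\dots,\omega_k$ are linearly independent. This gives R1 and R4.

For $1\le i\le k$, put $v_i=\Pi b_{N^{k+1+i}}$ and $v_{k+i}=\Pi b_{N^i}$. These are eigenvectors of $I-B$ with distinct eigenvalues, and they form a basis of $V+BV$. We have $\langle b_r,b_s\rangle=2\sqrt{rs}/(1+r+s)$, while $\langle b_r,1\rangle$ and $\langle b_r,t\rangle$ tend to zero as $r\to\infty$. The Gram matrix of $v_1,\dots,v_{2k}$ thus tends to the identity. In the coordinates given by Gram–Schmidt orthonormalization, $v_i$ converges to the $i$th standard basis vector $e_i$.

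Fix $j$ and $\theta\in(0,\pi/2)$, and take $p=N^{-j-1}\cot\theta$. Then

$$
(I-qB)a_i=\Big(p+\frac q{1+N^{k+1+i}}\Big)v_i+\frac1N\Big(p+\frac q{1+N^i}\Big)v_{k+i}.
$$

The ratio of the second coefficient to the first is $\{1+o(1)\}(N^{-1}+N^{j-i}\tan\theta)$. It tends to $\infty$ for $i<j$, to $\tan\theta$ for $i=j$, and to zero for $i>j$. Hence $V_q$ converges to

$$
\operatorname{span}(e_j\cos\theta+e_{j+k}\sin\theta,\ e_{j+1},\dots,e_{j+k-1}).
$$

Every $u\in\mathcal M_j$ lies in one of these spaces. It follows that the variables $R$ of these families have lower limit at least $R^*$ for each value of $W$. Fatou's lemma gives (S.2). ∎

## S4. Proof of Theorem 2

**For (a).** Write $a=a_1$. Since $\|Ba\|\le\|a\|$ and $I-B$ is injective,

$$
2\langle a,(I-B)a\rangle\ge\|(I-B)a\|^2>0 .
$$

Thus $\Lambda<\pi/2$. The vector $(I-qB)a$ traverses the segment from $a$ to $(I-B)a$, so its direction traverses an arc of length $\Lambda$. Theorem 1 gives the stated law.

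**For (b).** In (3.3) with $k=1$, replace $\omega_1$ by $b_{N^3}+\varepsilon b_N$, where $0\le\varepsilon\le1/N$. These families are regular, by the argument in Lemma 5, and $\Lambda$ is continuous in $\varepsilon$. At $\varepsilon=0$, the vector $a$ is an eigenvector of $I-B$ with positive eigenvalue, so $\Lambda=0$.

At $\varepsilon=1/N$, the direction of $a$ tends to $e_1$. By the proof of Lemma 5, the arc also contains directions tending to $e_1\cos\theta+e_2\sin\theta$, for every $\theta\in(0,\pi/2)$. Hence $\Lambda\to\pi/2$ as $N\to\infty$. The intermediate value theorem gives every value in $[0,\pi/2)$.

For $\alpha>0$, the density is a mixture of exponentials and so is completely monotone. For $\alpha<0$, the factor $1+\alpha\omega_1(\lambda t)$ is positive and concave, so the density is log-concave.

**For (c).** By (a), (b) and monotone convergence, $\Psi_1$ is the survival function of the maximum over $0\le\theta\le\pi/2$. This maximum equals $W_1^2+W_2^2$ when $W_1W_2>0$, and $\max(W_1^2,W_2^2)$ when $W_1W_2<0$. The signs are independent of the absolute values. Therefore

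$$
\Psi_1(x)=\tfrac12e^{-x/2}+\tfrac12\big[1-\{1-Q_1(x)\}^2\big].\qquad ∎
$$

## S5. Proof of Theorem 3

We make two preparations. First, by Lemma 2, the curve $P_q$ can be reparametrized as $P(v)$, $0\le v\le1$, so that

$$
\|P(v)-P(v')\|_2^2\le\|P(v)-P(v')\|_1\le k\pi|v-v'| . \tag{S.3}
$$

The first inequality holds because a difference of orthogonal projections has operator norm at most one.

Second, for $W$ standard normal in $\mathbb R^{2k}$, put

$$
S_j=\sum_{i=j}^{j+k}W_i^2,\qquad E_j=\{S_j>x,\ W_jW_{j+k}>0\}\qquad(1\le j\le k).
$$

Then $\Pr(E_j)=Q_{k+1}(x)/2$, and (S.2) gives $\Psi_k(x)\ge\Pr(\bigcup_jE_j)$. With $l=|i-j|$, the quadratic form $(S_i+S_j)/2$ has $k+1-l$ eigenvalues equal to $1$, and $2l$ equal to $1/2$. Apply Lemma 4 to this form, with $m=k+1$ and $\tau=(x-k-1)/(2x)$. For $x\ge k+4\sqrt k$, we obtain

$$
\Pr(E_i\cap E_j)\le CQ_{k+1}(x)\Big\{\frac{1-2\tau}{(1-\tau)^2}\Big\}^{l/2}\le CQ_{k+1}(x)\,e^{-l\tau^2/2}. \tag{S.4}
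$$

**For (a).** Lemmas 2 and 3 give (3.1). As $x\to\infty$ with $k$ fixed, $1-2\tau\to0$. The first inequality in (S.4) then shows that $\Pr(E_i\cap E_j)=o\{Q_{k+1}(x)\}$ for $i\ne j$. By Bonferroni's inequality,

$$
\Psi_k(x)\ge\{k/2-o(1)\}\,Q_{k+1}(x)\sim k\kappa_{k+1}(x).
$$

Since $Q_k(x)=o\{\kappa_{k+1}(x)\}$, this matches (3.1).

**For (b).** If $k\le x\le k+4\sqrt k$, then $Q_k(x)\ge c$ by the central limit theorem, and $\sqrt{kx}(1-k/x)^2\le16$. The bounds $Q_k\le\Psi_k\le1$ suffice in this range.

Assume from now on that $x\ge k+4\sqrt k$. The values of $\tau$ in Lemma 4 for $m=k$ and $m=k+1$ are both of order $1-k/x$. Also, $\kappa_{k+1}(x)\asymp\sqrt{x/k}\,\kappa_k(x)$. Hence $Q_{k+1}(x)\asymp\sqrt{x/k}\,Q_k(x)$.

For the lower bound, the Cauchy–Schwarz inequality and (S.4) give

$$
\Psi_k(x)\ge\frac{\{\sum_j\Pr(E_j)\}^2}{\sum_{i,j}\Pr(E_i\cap E_j)}\ge ck\tau^2Q_{k+1}(x)\asymp\sqrt{kx}\,(1-k/x)^2Q_k(x).
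$$

We combine this with $\Psi_k\ge Q_k$.

For $x\ge2k$, the upper bound follows from (3.1), because $k\kappa_{k+1}(x)\le C\sqrt{kx}\,Q_k(x)$. For $x<2k$, put $\tau=(x-k)/(2x)$. Take an interval $\mathcal I\subset[0,1]$ of length $\Delta$ with left endpoint $v_0$, and let $H(W)=\max_{v\in\mathcal I}W^\top P(v)W$. Tilting by $\exp\{\tau W^\top P(v_0)W\}$ gives

$$
(1-2\tau)^{k/2}\,\mathbb Ee^{\tau H(W)}=\mathbb E\exp\Big\{\tau\max_{v\in\mathcal I}Y(v)\Big\},\qquad
Y(v)=\widetilde W^\top\{P(v)-P(v_0)\}\widetilde W .
\tag{S.5}
$$

Here $\widetilde W$ is centred normal with covariance $I+(x/k-1)P(v_0)\le2I$. We have $Y(v_0)=0$ and

$$
\mathbb EY(v)=(x/k-1)\big[\operatorname{tr}\{P(v_0)P(v)\}-k\big]\le0 .
$$

Let $\|Z\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|Z|/s}\le2\}$. A centred quadratic form in a standard normal vector has $\psi_1$-norm at most $C$ times the Frobenius norm of its matrix. By (S.3), the increments of $Y-\mathbb EY$ thus have $\psi_1$-norm at most $C\sqrt{k|v-v'|}$. The chaining inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) yields

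$$
\Big\|\max_{\mathcal I}|Y-\mathbb EY|\Big\|_{\psi_1}\le C\int_0^{\sqrt{k\Delta}}\log(2+k\Delta/s^2)\,ds\le C\sqrt{k\Delta}.
$$

If $\Delta\le c/(k\tau^2)$ with $c$ small enough, (S.5) is therefore at most 2. Lemma 4 then gives $\Pr\{H(W)>x\}\le CQ_k(x)$. At most $1+Ck\tau^2$ such intervals cover $[0,1]$, and $k\tau^2\le\sqrt{kx}(1-k/x)^2$. A union bound completes the proof of (b).

**For (c).** The closure of $\mathcal M$ contains every unit vector supported on $k$ consecutive coordinates. Hence

$$
\frac{R^*-k}{\sqrt{2k}}\ge\max_{0\le j\le k}\frac1{\sqrt{2k}}\sum_{i=j+1}^{j+k}(W_i^2-1).
$$

By Donsker's theorem, the right side converges to the maximum over $v\in[0,1]$ of the increment of a Brownian motion on $[v,v+1]$. This increment process is $\mathbb S$, so (S.2) gives the lower bound in (3.2).

For the upper bound, we compare covariances. Define the isometry $\widetilde B:\mathcal H\to L^2(e^{-t}dt)$ by $\widetilde BL_m=L_{m-1}$ for all $m\ge2$. Let $\widetilde P_q$ be the projection onto $(I-q\widetilde B)V$. This space and $V_q$ are both hyperplanes in $V_q\oplus\operatorname{span}(L_1)$, so $\|P_q-\widetilde P_q\|_2\le\sqrt2$.

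Choose an orthonormal basis $y_1,\dots,y_k$ of $V$ that diagonalizes the symmetric form $\langle y,\widetilde By'\rangle+\langle\widetilde By,y'\rangle$. Because $\widetilde B$ is an isometry, the vectors $(I-q\widetilde B)y_j$, $1\le j\le k$, are mutually orthogonal for each $q$. The $j$th vector moves along a segment starting at $y_j$. Its angle $\theta_j(q)$ with $y_j$ is nondecreasing, and it is at most $\pi/2$ because $\langle y_j,(I-q\widetilde B)y_j\rangle\ge0$.

Put $\zeta(q)=k^{-1}\sum_j\sin^2\theta_j(q)\in[0,1]$. For $\theta,\theta'\in[0,\pi/2]$, we have $\sin^2(\theta-\theta')\le|\sin^2\theta-\sin^2\theta'|$. Therefore

$$
\|\widetilde P_q-\widetilde P_r\|_2^2=2k-2\operatorname{tr}(\widetilde P_q\widetilde P_r)\le2\sum_j\sin^2\{\theta_j(q)-\theta_j(r)\}\le2k|\zeta(q)-\zeta(r)|,
$$

and so

$$
k^{-1/2}\|P_q-P_r\|_2\le\sqrt{2|\zeta(q)-\zeta(r)|}+\sqrt{8/k}. \tag{S.6}
$$

Now choose any regular family for each $k$. In the parametrization (S.3), write $\zeta_k(v)$ for the function $\zeta$, and put

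$$
G_k(v)=\{W^\top P(v)W-k\}/\sqrt{2k}.
$$

This process has mean zero and variance one, and its increments have variance $\|P(v)-P(v')\|_2^2/k$. The fourth moment of a centred Gaussian quadratic form is at most 15 times its squared variance. By (S.3), $\mathbb E|G_k(v)-G_k(v')|^4\le C|v-v'|^2$, so $(G_k)$ is tight in $C[0,1]$.

A fixed linear combination of values of $G_k$ is a centred quadratic form with bounded Frobenius norm and operator norm $O(k^{-1/2})$. Its cumulants of order at least three tend to zero. Every subsequence therefore has a further subsequence along which $G_k$ converges to a continuous centred Gaussian process $G$ with unit variance, and $\zeta_k$ converges to some $\zeta_\infty$ at all rational points. By (S.6), at rational points,

$$
\operatorname{Cov}\{G(v),G(v')\}\ge1-|\zeta_\infty(v)-\zeta_\infty(v')|=\operatorname{Cov}\{\mathbb S(\zeta_\infty(v)),\mathbb S(\zeta_\infty(v'))\}.
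$$

For centred Gaussian processes with equal variances, larger covariances give a stochastically smaller maximum (Slepian, 1962). Thus $\max G$ is stochastically at most $\max_{[0,1]}\mathbb S$, whose law is continuous. The families were arbitrary, so this proves the upper bound in (3.2). ∎

## S6. Proof of Theorem 4

Under (2.1), the limit of $R_n$ is at least $\|P_{1-p_0}(W+\mu)\|^2\sim\chi^2_k(d^2)$. This proves the first statement. We prove the rest in four steps.

**Step 1: quantiles.** Write $\chi^2_m(d^2)=(d+Z)^2+Y$, with $Z$ standard normal and $Y\sim\chi^2_{m-1}$ independent. Condition on $Y$, discard the exponentially unlikely event $Y>d$, and expand $\{(d+z)^2-Y\}^{1/2}$. For fixed $m$, uniformly for bounded $z$, this gives

$$
\Pr\{\chi^2_m(d^2)>(d+z)^2\}=1-\Phi(z)+\frac{(m-1)\phi(z)}{2d}+O(d^{-2}).
$$

The point with upper tail probability $\beta+O(d^{-2})$ is therefore $\{d+\Phi^{-1}(1-\beta)\}^2+m-1+o(1)$. Define $x_d^\pm$ by $\Pr\{\chi^2_{k+1}(d^2)>x_d^\pm\}=\beta\pm d^{-2}$. Then

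$$
x_d^\pm=x_d+1+o(1). \tag{S.7}
$$

**Step 2: reduction to a Gaussian problem.** Fix $d$. For the $N$th family in (3.3), take a sequence of tests with the required power and limiting type I error at most $\mathcal A_k(d)+1/N$. In (2.1), choose $\gamma$ so that the score is exactly $\mu$. By (S.1), these experiments converge to the observation of $N(\mu,I_{2k})$.

Along a subsequence, the powers converge at zero and on a countable dense subset of $\{\mu\in\bigcup_qV_q:\|\mu\|=d\}$. A pointwise limit of power functions is the power function of a test in the limit experiment (van der Vaart, 1998, Theorem 15.1). Call this test $\psi_N$. By continuity, its power is at least $\beta$ at all such $\mu$.

Let $\psi$ be a weak-* subsequential limit of $(\psi_N)$. Normal laws are continuous in their mean in total variation, so Lemma 5 gives

$$
\mathbb E_0\psi\le\mathcal A_k(d),\qquad \mathbb E_{du}\psi\ge\beta\quad(u\in\mathcal M),
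$$

where the subscript is the mean of the observation $W$.

**Step 3: the lower bound.** Fix a small $\varepsilon>0$, and let $\mathcal M_j^\varepsilon=\{u\in\mathcal M_j:|u_j|,|u_{j+k}|\ge\varepsilon\}$. It occupies a fraction $\sigma_\varepsilon$ of the unit sphere on the coordinates $j,\dots,j+k$, and $\sigma_\varepsilon\to1/2$ as $\varepsilon\to0$. Let $\mathbb E^{(j)}$ denote expectation under the mixture of $N(du,I)$ with $u$ uniform on $\mathcal M_j^\varepsilon$.

Under this mixture, $S_j\sim\chi^2_{k+1}(d^2)$. Let $\rho$ be the ratio of the densities of $\chi^2_{k+1}(d^2)$ and $\chi^2_{k+1}$, which is increasing. The mixture over the whole sphere has likelihood ratio $\rho(S_j)$ with respect to $N(0,I)$. Our mixture thus has likelihood ratio at most $\rho(S_j)/\sigma_\varepsilon$.

The events $D_j=\{S_j>S_i\text{ for all }i\ne j\}$ are disjoint. Each $S_i$ with $i\ne j$ omits coordinate $j$ or coordinate $j+k$. Hence, for $u\in\mathcal M_j^\varepsilon$,

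$$
\sqrt{S_j}-\sqrt{S_i}\ge d\big(1-\sqrt{1-\varepsilon^2}\big)-2\|W-du\| .
$$

For large $d$, it follows that $\mathbb E^{(j)}(\psi1_{D_j})\ge\beta-d^{-2}$. Among $[0,1]$-valued functions with at least this expectation, the indicator of $S_j>x_d^-$ minimizes the integral against the decreasing weight $1/\rho(S_j)$. Therefore

$$
\mathbb E_0(\psi1_{D_j})\ge\sigma_\varepsilon\,\mathbb E^{(j)}\frac{\psi1_{D_j}}{\rho(S_j)}\ge\sigma_\varepsilon\,\mathbb E^{(j)}\frac{1(S_j>x_d^-)}{\rho(S_j)}=\sigma_\varepsilon Q_{k+1}(x_d^-).
$$

Summing over $j$, and using (S.7) and Theorem 3(a), we get

$$
\mathcal A_k(d)\ge k\sigma_\varepsilon Q_{k+1}(x_d^-)\sim2\sigma_\varepsilon e^{-1/2}\,\Psi_k(x_d).
$$

Letting $\varepsilon\to0$ proves the lower bound.

**Step 4: attainment for $k=1$.** Fix a small $\eta>0$. For any regular family, let $\mathcal J$ be the part of its arc within angle $\eta$ of an endpoint. Using $W_n$ from Section S2, reject if its largest squared projection on the arc exceeds $x_d^+$, or if its largest squared projection on $\mathcal J$ exceeds $x_d$.

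If the direction of $\mu$ or $-\mu$ lies in $\mathcal J$, the second rule has limiting power at least $\beta$. Otherwise, note that the angle between $W+\mu$ and $\mu$ is smaller than $\eta$ with probability at least $1-d^{-2}$, once $d$ exceeds a threshold depending only on $\eta$. On that event, the largest squared projection on the arc is $\|W+\mu\|^2$, a $\chi^2_2(d^2)$ variable. The first rule then has limiting power at least $\beta$.

For $k=1$, the norm $\|P_q'\|_1$ is twice the angular speed. By Lemma 3, the limiting type I error is at most

$$
\Psi_1(x_d^+)+2Q_1(x_d)+(2\eta/\pi)e^{-x_d/2},
$$

whatever the family. Since $\Psi_1(x)\sim e^{-x/2}/2$, (S.7) gives $\limsup_{d\to\infty}\mathcal A_1(d)/\Psi_1(x_d)\le e^{-1/2}+4\eta/\pi$. Let $\eta\to0$. ∎

## References

Algeri, S. and van Dyk, D. A. (2021). Testing one hypothesis multiple times. *Statistica Sinica* **31**, 959–979.

Andrews, D. W. K. and Ploberger, W. (1995). Admissibility of the likelihood ratio test when a nuisance parameter is present only under the alternative. *Annals of Statistics* **23**, 1609–1629.

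Brown, A., Halmos, P. R. and Shields, A. L. (1965). Cesàro operators. *Acta Scientiarum Mathematicarum (Szeged)* **26**, 125–137.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* **64**, 247–254.

Davies, R. B. (1987). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* **74**, 33–43.

Deng, Y., You, C., Liu, Y., Qin, J. and Zhou, X.-H. (2021). Estimation of incubation period and generation time based on observed length-biased epidemic cohort with censoring for COVID-19 outbreak in China. *Biometrics* **77**, 929–941.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics* **18**, 38–62.

Ekvall, K. O., Hössjer, O., Bottai, M. and Albin, J. M. P. (2026). Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471.

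Gross, E. and Vitells, O. (2010). Trial factors for the look elsewhere effect in high energy physics. *European Physical Journal C* **70**, 525–530.

Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics* **31**, 807–832.

Potapov, V. P. (1955). The multiplicative structure of $J$-contractive matrix functions. *Trudy Moskovskogo Matematicheskogo Obshchestva* **4**, 125–236.

Qin, J., You, C., Lin, Q., Hu, T., Yu, S. and Zhou, X.-H. (2020). Estimation of incubation period distribution of COVID-19 using disease onset forward time: a novel cross-sectional and forward follow-up study. *Science Advances* **6**, eabc1202.

Slepian, D. (1961). First passage time for a particular Gaussian process. *Annals of Mathematical Statistics* **32**, 610–612.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* **41**, 463–501.

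van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, C., Li, P., Liu, Y., Zhou, X.-H. and Qin, J. (2022). Hypothesis test on a mixture forward–incubation-time epidemic model with application to COVID-19 outbreak. arXiv:2212.03070.
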